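# Optimal Mixing of Kronecker Triple Products and the Hardness of Approximating Tensor Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased approximations of Real Time Recurrent Learning repeatedly compress a sum of Kronecker products. For products of two factors, Benzing et al. (2019) solved this mixing problem optimally. For three factors, which are much cheaper to store and update, they used a heuristic. We determine how well triple products can be mixed in polynomial time. For every non-degenerate update, we give an exact formula for the number of terms needed to make the noise arbitrarily small, and an algorithm that uses at most 4/3 times as many. We show that 4/3 is optimal, under randomized reductions, given the factor-two hardness of Vertex Cover. It follows that the rank and the border rank of 3-tensors are hard to approximate within any factor below 4/3. Using only published, unconditional results on Vertex Cover, the factor is $4-2\sqrt2>1.17$. The previous bound was $1+1/1852$ and applied only to rank. We also show, by a deterministic reduction, that it is NP-hard to distinguish 3-tensors of rank $r$ from those at constant relative Frobenius distance from every tensor of rank $1.003r$.

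## 1. Introduction

Training a recurrent network online requires carrying gradient information forward in time. Real Time Recurrent Learning (RTRL) (Williams & Zipser, 1989) does this exactly, but stores a tensor whose size is cubic in the number of units. Its unbiased approximations (Tallec & Ollivier, 2018; Mujika et al., 2018) store a short random sum of products instead. Every time step lengthens the sum, so it has to be compressed, or *mixed*, again. Mixing adds noise, and noise slows learning.

Benzing et al. (2019) found the minimum-variance mixing rule for products of two factors, the Optimal Kronecker-Sum Approximation (OK). They also proposed the Kronecker Triple Product (KTP) algorithm, whose cost matches that of truncated backpropagation, and asked how its noise could be reduced. They showed that an optimal rule for three factors need not exist, and suggested that finding good rules is related to the NP-hard problem of computing tensor rank.

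Hardness of tensor rank does not settle this question. A tensor can have approximators of arbitrarily small variance with fewer terms than its rank, so the relevant quantity is the *border rank*. Moreover, a learning algorithm can afford some extra terms and some extra noise. We therefore need to understand the approximability of border rank, in a form that tolerates error.

We do this for the updates that KTP has to perform. First, we prove an exact formula for their border rank, in terms of the smallest subspace that meets a given family of planes. Second, we use the formula to mix with arbitrarily small noise and at most 4/3 times the optimal number of terms. Third, we prove a matching hardness result by reduction from Vertex Cover. Our lower bounds are quantitative, so they also rule out procedures with small but non-zero error, biased or not.

The hardness results apply to tensor decomposition in general. They raise the inapproximability factor for the rank of 3-tensors from about 1.0005 to 4/3, or to 1.17 from published unconditional results. They give the same factors for border rank, and they exclude approximation schemes that relax both the rank and the Frobenius error.

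## 2. Related Work

The minimum-variance unbiased low-rank approximator of a matrix is due to Benzing et al. (2019); see also Barnes et al. (2025). For 3-tensors, best low-rank approximations need not exist (de Silva & Lim, 2008). Near-optimal error can be reached efficiently if polynomially more terms are allowed (Song et al., 2019).

Tensor rank is NP-hard (Håstad, 1990; Hillar & Lim, 2013). Hardness of approximation within a small constant was shown by Bläser et al. (2018) and by Swernofsky (2018), whose factor $1+1/1852$ is the best we know of. Such reductions use the substitution method, which turns rank into a matrix completion problem and does not pass to limits. Bläser et al. (2019) list the complexity of border rank as open. We know of no constant-factor hardness result for the border rank of 3-tensors.

Our basic identity is a variant of the commutator argument of Strassen (1983). Ganesh et al. (2026) characterize border rank through commuting extensions, and Taveira Blomenhofer and Lovitz (2026) show that it equals rank for Kruskal tensors.

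Three further ideas are borrowed. Bei et al. (2021) showed that independent sets of a graph correspond to subspaces on which the alternating forms of its edges vanish. We need a quantitative version of this. The parameter count in our randomized reduction comes from factor analysis, where one lowers the rank of a symmetric matrix by changing its diagonal (Shapiro, 1982). Lemma 3 is a maximal-volume argument of the kind used by Gu and Eisenstat (1996).

## 3. Mixing Triple Products

We first define the mixing problem. We then state the formula, the algorithm and the hardness results, and close with a comparison. All proofs are in the appendix.

### 3.1. The Mixing Problem

We use the Frobenius norm. The *rank* of a 3-tensor $G$ is the least $r$ such that $G$ is a sum of $r$ triple products $a\otimes b\otimes c$. The *border rank* $\underline{R}(G)$ is the least $r$ such that $G$ is a limit of such sums. A random tensor $G'$ is an *unbiased approximator* of $G$ if $\mathrm E[G']=G$, and its variance is $\mathrm E\|G'-G\|^2$.

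RTRL updates its gradient by $G_t=H_tG_{t-1}+h\otimes D$, where $H_t$ is the Jacobian of the network, $h$ is a vector and $D$ is a matrix. KTP stores $G_{t-1}$ as a sum of triple products, and $H_t$ acts only on their middle factors. The tensor to be compressed therefore has the following form.

**Definition 1 (Step).** A *step* is a tensor given as

$$G=\sum_{j=1}^N a_j\otimes b_j\otimes c_j+h\otimes D,\qquad b_j\in\mathbb R^q,\quad c_j\in\mathbb R^p\setminus\{0\},\quad D\in\mathbb R^{q\times p}.$$

It is *regular* if $h,a_1,\dots,a_N$ are linearly independent and $b_1,\dots,b_N$ are linearly independent.

Steps in general position are regular as long as there are fewer stored terms than units.

### 3.2. The Exact Cost of a Step

Given a regular step, extend $b_1,\dots,b_N$ to a basis $b_1,\dots,b_q$ and write $D=\sum_{j=1}^q b_j\otimes d_j$.

**Definition 2 (Cover).** A subspace $W\subseteq\mathbb R^p$ is a *cover* if $d_j\in W$ for all $j>N$, and $c_j,d_j$ are linearly dependent modulo $W$ for all $j\le N$. We write $\kappa(G)$ for the least dimension of a cover.

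**Theorem 1.** *Every regular step satisfies $\underline R(G)=N+\kappa(G)$. It has unbiased $r$-term approximators of arbitrarily small variance if and only if $r\ge N+\kappa(G)$.*

The upper bound lets each old term absorb part of the update. For any scalars $\lambda_j$,

$$G=\sum_{j=1}^N(a_j+\lambda_jh)\otimes b_j\otimes c_j+h\otimes\Big(D-\sum_{j=1}^N\lambda_j\,b_j\otimes c_j\Big).\tag{1}$$

If $W$ is a cover and $d_j-\lambda_jc_j\in W$ for all $j\le N$, the last matrix has rank at most $\dim W$. The theorem says that no decomposition, however ill-conditioned, does better than (1) and its limits.

### 3.3. Greedy Mixing

A small cover can be found in the same way that a maximal matching gives a small vertex cover.

---

**Algorithm 1: Greedy mixing**

**Input:** a regular step $G$ and a number $t>0$.
**Output:** an unbiased approximator of $G$.

*Find a cover.*

1. Set $W\leftarrow\mathrm{span}\{d_j:j>N\}$.
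2. For $j=1,\dots,N$: if $c_j,d_j$ are independent modulo $W$, add both to $W$.
3. If $\dim W>\operatorname{rank}D$, set $W\leftarrow\mathrm{span}\{d_1,\dots,d_q\}$.

*Generate the output.*

4. Draw a uniform sign $\sigma$. For every $j\le N$ with $c_j\in W$, replace $c_j$ by $c_j+\sigma t\,d_j$.
5. Choose $\lambda_j$ with $d_j-\lambda_jc_j\in W$. Return the right side of (1), using a rank factorization of the last matrix.

---

**Theorem 2.** *Algorithm 1 runs in polynomial time. Its output is an unbiased approximator of $G$ with at most $\frac43\underline R(G)$ terms. Its variance is $t^2\|Z\|^2$, for an explicit tensor $Z$ that does not depend on $t$.*

As $t\to0$, some factors may grow like $1/t$. Unbounded factors cannot be avoided when one uses fewer terms than the rank.

### 3.4. Hardness of Mixing

**Definition 3.** In the promise problem $\mathrm{Gap}(\rho,\delta)$, we are given a regular step $G$ with rational entries and an integer $r$. We must distinguish:

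- *Yes:* $G$ is a sum of $r$ rational triple products.
- *No:* every real or complex tensor $T$ of rank at most $\rho r$ has $\|T-G\|^2>\delta\|G\|^2$.

By *factor-two hardness of Vertex Cover* we mean that, for every $\beta<2$, it is NP-hard to distinguish graphs with a vertex cover of size $k$ from graphs with none smaller than $\beta k$. Khot and Regev (2008) proved this under the Unique Games Conjecture. A recent preprint states the factor-two threshold unconditionally (OpenAI, 2026).

**Theorem 3.** *$\mathrm{Gap}(\rho,\delta)$ is NP-hard under randomized reductions in each of the following cases, even when $D$ is the identity matrix.*

1. *For every $\rho<4-2\sqrt2$, with $\delta$ inverse polynomial in $N$.*
2. *For every $\rho<4/3$, with $\delta$ inverse polynomial in $N$, given factor-two hardness of Vertex Cover.*
3. *For every $\rho<4/3$, with a constant $\delta=\delta(\rho)>0$, given the Unique Games Conjecture.*

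For a smaller factor, constant $\delta$ requires neither randomness nor a hypothesis.

**Theorem 4.** *$\mathrm{Gap}(1.003,\,10^{-8})$ is NP-hard.*

These theorems have two consequences. First, the rank over $\mathbb Q$, $\mathbb R$ or $\mathbb C$ and the border rank over $\mathbb R$ or $\mathbb C$ are all at most $r$ on Yes instances, and all larger than $\rho r$ on No instances. So each is hard to approximate within the factor $\rho$.

Second, suppose a polynomial-time mixing procedure uses $\rho r$ terms and has mean squared error at most $\delta\|G\|^2/3$ whenever a noiseless $r$-term form exists. By Markov's inequality, measuring the error of its output solves $\mathrm{Gap}(\rho,\delta)$ with probability 2/3. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such procedure exists for the parameters above. In particular, case 2 shows that the factor in Theorem 2 is optimal.

#### 3.4.1. Outline of the Reductions

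A decomposition into $r$ terms yields $r$ linear equations. Their solutions satisfy two identities that involve the tensor but not its factors (Lemma 1). Since the factors have disappeared, these identities survive limits and perturbations. From a nearby low-rank tensor we thus obtain an approximate cover (Lemma 2).

For Theorem 4, we use one old term per edge of a graph, and round an approximate cover to a vertex cover by determinantal sampling. The factor is small because the edge terms dominate the rank.

For Theorem 3, we replace each vertex by $L$ copies and use only one old term per copy. This term contains a random combination of the neighbours. For a graph with $n$ vertices and vertex cover number $\tau$, the rank is then close to $L(n+\tau)$. Comparing $\tau\approx n/2$ with $\tau\approx n$ gives 4/3.

### 3.5. Comparison

Two cases show how triple products differ from the setting of OK.

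*Case 1: one old term.* Benzing et al. show that optimal approximators need not exist using the tensor

$$y_1\otimes x_2\otimes x_3+x_1\otimes(x_2\otimes y_3+y_2\otimes x_3).$$

This is a regular step with $N=1$, $c_1=d_2=x_3$ and $d_1=y_3$. The span of $x_3$ is a smallest cover, so the border rank is 2. This cover contains $c_1$, which is the situation handled by line 4 of Algorithm 1.

*Case 2: many old terms.* If each pair $c_j,d_j$ spans a coordinate plane, the planes form a graph, and $\kappa(G)$ is its vertex cover number (Proposition 1). For two factors, the number of terms needed is just a matrix rank.

**Table 1.** Factors below which approximation is hard for 3-tensors. VC denotes factor-two hardness of Vertex Cover, and UGC the Unique Games Conjecture.

| Result | Factor | Border rank | Relative squared error | Reduction | Hypothesis |
|---|---|---|---|---|---|
| Swernofsky (2018) | 1.0005 | no | 0 | deterministic | none |
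| Theorem 4 | 1.003 | yes | constant | deterministic | none |
| Theorem 3, case 1 | 1.171 | yes | 1/poly | randomized | none |
| Theorem 3, case 2 | 4/3 | yes | 1/poly | randomized | VC |
| Theorem 3, case 3 | 4/3 | yes | constant | randomized | UGC |

## 4. Conclusions

We found the exact number of triple products needed to mix a regular KTP step with vanishing noise. A greedy rule comes within a factor 4/3 of this number, and, given factor-two hardness of Vertex Cover, doing better is NP-hard under randomized reductions. The same instances show that rank and border rank of 3-tensors are hard to approximate, even when error is allowed.

Our results concern one step, in the worst case, with a growing number of terms. They leave room for heuristics that work well on the gradients of trained networks. It remains open whether Theorem 3 can be derandomized, and whether general 3-tensors are hard to approximate beyond 4/3. By Theorem 2, a larger factor for border rank would need instances that are not regular steps.

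# Appendix

## A. Proofs

Section A.1 fixes notation and states the results we cite. Section A.2 proves Theorems 1 and 2. Section A.3 makes the lower bound quantitative. Sections A.4 and A.5 use it to prove Theorems 4 and 3.

### A.1. Preliminaries

#### A.1.1. Notation

For real or complex vectors we write $\gamma(c)=\sum_l\gamma_lc_l$, without conjugation. For $T=\sum_i a_i\otimes b_i\otimes c_i$, let

$$T(\varphi,\gamma)=\sum_i\varphi(a_i)\gamma(c_i)\,b_i.$$

This depends only on $T$. The operator norm is $\|\cdot\|_{\rm op}$, and $e_j$ are the standard basis vectors.

For a subspace $U$ with orthonormal basis $\gamma^1,\dots,\gamma^m$, define

$$\omega_U(y,z)=\sum_{k<l}\big|\gamma^k(y)\gamma^l(z)-\gamma^l(y)\gamma^k(z)\big|^2.$$

If $P$ is the matrix with columns $\gamma^k$, then $\omega_U(y,z)$ is the Gram determinant of $P^Ty$ and $P^Tz$.

For a graph with $n$ vertices, $\tau$ is the size of a smallest vertex cover and $\alpha=n-\tau$ is the size of a largest independent set. Deleting one endpoint of each edge shows that every vertex set $S$ satisfies

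$$|S|-\#\{\text{edges inside }S\}\le\alpha.\tag{2}$$

#### A.1.2. Known Results

Let $\mathrm{VC}(\beta)$ be the problem of distinguishing $\tau\le k$ from $\tau\ge\beta k$, given a graph and $k$.

**(F1)** For every $\varepsilon>0$, it is NP-hard to distinguish $\tau\le(1/\sqrt2+\varepsilon)n$ from $\tau\ge(1-\varepsilon)n$ (Khot et al., 2017; 2023; Dinur et al., 2018).

**(F2)** Under the Unique Games Conjecture, for every $\beta<2$ there is a $\Delta$ such that $\mathrm{VC}(\beta)$ is NP-hard under randomized reductions on graphs of maximum degree $\Delta$ (Austrin et al., 2011).

**(F3)** $\mathrm{VC}(1.019)$ is NP-hard on 4-regular graphs (Chlebík & Chlebíková, 2006).

**(F4)** From a graph $\Gamma$ one can compute in polynomial time an integer $k_0\ge0$ and an induced subgraph $\Gamma'$ on $n'$ vertices with $\tau(\Gamma)=k_0+\tau(\Gamma')$ and $\tau(\Gamma')\ge n'/2$ (Nemhauser & Trotter, 1975).

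**(F5)** For every subspace $U\subseteq\mathbb C^n$, the determinantal measure of $U$ gives a random set $S\subseteq\{1,\dots,n\}$ of size $\dim U$ with $\Pr[u,v\in S]=\omega_U(e_u,e_v)$ for all $u\ne v$ (Lyons, 2003).

### A.2. Proof of Theorems 1 and 2

The following lemma holds over $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$.

**Lemma 1.** *Let $T=\sum_{i=1}^r a_i'\otimes b_i'\otimes c_i'$ with $c_i'\in\mathbb F^p$, and let $\gamma_0$ satisfy $\gamma_0(c_i')\neq0$ for all $i$. Let $\Phi$ be an $N$-dimensional space of functionals on the first factor, and let $\psi$ be another such functional. Then there is a subspace $\mathcal S\subseteq\Phi\times\mathbb F^p$ of dimension at least $N+p-r$ such that all $(\varphi,\gamma),(\tilde\varphi,\tilde\gamma)\in\mathcal S$ satisfy*

$$T(\varphi,\gamma_0)=T(\psi,\gamma),\tag{3}$$

$$T(\varphi,\tilde\gamma)=T(\tilde\varphi,\gamma).\tag{4}$$

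*Proof.* Let $\mathcal S$ be the solution space of the $r$ linear equations

$$\varphi(a_i')\gamma_0(c_i')=\psi(a_i')\gamma(c_i').$$

Multiplying by $b_i'$ and summing gives (3). The equations also give

$$\varphi(a_i')\tilde\gamma(c_i')=\frac{\psi(a_i')\gamma(c_i')\tilde\gamma(c_i')}{\gamma_0(c_i')}=\tilde\varphi(a_i')\gamma(c_i'),$$

and summing in the same way gives (4). ∎

*Proof of Theorem 1.* We start with the lower bound. Suppose $G$ is a limit of tensors of rank at most $r$. Fix $\gamma_0\neq0$ with $\gamma_0(c_j)\ne0$ for all $j$. After arbitrarily small perturbations, the approximating tensors satisfy the hypothesis of Lemma 1.

By regularity, there are functionals $\psi,\varphi_1,\dots,\varphi_N$ dual to $h,a_1,\dots,a_N$. Let $\Phi$ be the span of the $\varphi_j$. Grassmannians are compact, so a subsequence of the subspaces given by Lemma 1 converges. The limit $\mathcal S$ has dimension at least $N+p-r$ and satisfies (3) and (4) with $T=G$.

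Write $\varphi=\sum_jx_j\varphi_j$. In the basis $b_1,\dots,b_q$, equation (3) reads

$$x_j\gamma_0(c_j)=\gamma(d_j)\quad(j\le N),\qquad\gamma(d_j)=0\quad(j>N).$$

So $\gamma$ determines $\varphi$, and the projection $U$ of $\mathcal S$ to its second component has dimension at least $N+p-r$. Equation (4) reads $x_j\tilde\gamma(c_j)=\tilde x_j\gamma(c_j)$. Multiplying by $\gamma_0(c_j)$ gives

$$\gamma(d_j)\tilde\gamma(c_j)=\tilde\gamma(d_j)\gamma(c_j)\qquad\text{for all }\gamma,\tilde\gamma\in U,\ j\le N.$$

Let $W$ be the annihilator of $U$. It contains $d_j$ for $j>N$. Since $U$ is the dual of $\mathbb R^p/W$, the last identity says that $c_j,d_j$ are dependent modulo $W$. Thus $W$ is a cover of dimension at most $r-N$, and $\underline R(G)\ge N+\kappa(G)$.

If $r<N+\kappa(G)$, it follows that $G$ has positive distance from the set of $r$-term sums. The variance of every $r$-term approximator is at least the square of this distance.

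For the upper bound, let $W$ be any cover and let $t\ne0$.

- If $c_j\notin W$, there is a $\lambda_j$ with $d_j-\lambda_jc_j\in W$.
- If $c_j\in W$, replace $c_j$ by $c_j+td_j$ and set $\lambda_j=1/t$. Then $d_j-\lambda_j(c_j+td_j)=-c_j/t\in W$.

The replacements turn $G$ into $G+tZ$, where

$$Z=\sum_{j\le N:\ c_j\in W}a_j\otimes b_j\otimes d_j.$$

By (1), $G+tZ$ has rank at most $N+\dim W$. Giving $t$ a uniform random sign yields an unbiased approximator of variance $t^2\|Z\|^2$. Letting $t\to0$ finishes the proof. ∎

*Proof of Theorem 2.* Dependence modulo $W$ is preserved when $W$ grows, so line 2 produces a cover. The span of all $d_j$ is also a cover. Lines 4 and 5 are the construction in the previous proof, and every line needs only Gaussian elimination. It remains to count terms.

Let $W_0$ be the space in line 1, let $w=\dim W_0$, and suppose line 2 adds $m$ planes. These planes are independent modulo $W_0$. Every cover contains $W_0$ and a non-zero vector from each of them, so $\kappa(G)\ge w+m$. Since $\operatorname{rank}D\le w+N$, the number of terms is at most

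$$N+w+\min\{N,2m\}\le N+w+\tfrac13N+\tfrac23\cdot2m\le\tfrac43\big(N+\kappa(G)\big).\qquad∎$$

### A.3. Approximate Covers

Both reductions produce regular steps of the form

$$G=\sum_{j=1}^Ne_j\otimes e_j\otimes(d_j+z_j)+e_0\otimes\sum_{j=1}^Ne_j\otimes d_j.\tag{5}$$

Here each $d_j$ is a standard basis vector of $\mathbb R^p$, no basis vector is used more than $\mu$ times, and $\|z_j\|_1\le1/2$. We write $c_j=d_j+z_j$.

**Lemma 2.** *Let $G$ be as in (5), let $T$ be a complex tensor of rank at most $r$, and put $E=T-G$. Then there is a subspace $U\subseteq\mathbb C^p$ with*

$$\dim U\ge N+p-r-16\|E\|^2\qquad\text{and}\qquad\sum_{j=1}^N\omega_U(d_j,z_j)\le2000\,\mu\|E\|^2.$$

*Proof.* The conclusion is preserved under limits of $T$, by compactness of Grassmannians. We may therefore assume that $T$ satisfies the hypothesis of Lemma 1 for every $\gamma_0\in\{\pm1\}^p$.

Let $\Phi=\mathrm{span}\{e_1,\dots,e_N\}$ and $\psi=e_0$. Split $E$ into its slice $E_0$ at $e_0$, which is an $N\times p$ matrix, and the remainder $E_1$. Then $\|E_0\|^2+\|E_1\|^2=\|E\|^2$.

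For a sign vector $\gamma_0$, let $F$ be the matrix of the map $\varphi\mapsto E_1(\varphi,\gamma_0)$ on $\Phi$. The average of $\|F\|^2$ over all sign vectors is $\|E_1\|^2$, so we can fix $\gamma_0$ with $\|F\|\le\|E_1\|$. The matrix $K=\mathrm{diag}(\gamma_0(c_j))$ has diagonal entries of modulus between $1/2$ and $3/2$. On the space $\mathcal S$ of Lemma 1, equation (3) reads

$$(K+F)\varphi=(D+E_0)\gamma.\tag{6}$$

Together, $F$ and $E_0$ have at most $16\|E\|^2$ singular values above $1/4$. Imposing that many linear conditions gives a subspace of $\mathcal S$ on which $\|F\varphi\|\le\|\varphi\|/4$ and $\|E_0\gamma\|\le\|\gamma\|/4$. Since $\|D\|_{\rm op}\le\sqrt\mu$, equation (6) implies on this subspace that

$$\|\varphi\|/4\le(\sqrt\mu+1/4)\|\gamma\|.$$

Hence the subspace is $\{(A\gamma,\gamma):\gamma\in U\}$, where $U$ has the claimed dimension and $A$ is a linear map on $U$ with $\|A\|_{\rm op}\le5\sqrt\mu$.

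By (6), on $U$ we have $A=K^{-1}D+B$ with $B=K^{-1}(E_0-FA)$. Therefore

$$\|B\|\le2\big(\|E_0\|+5\sqrt\mu\,\|E_1\|\big)\le2\sqrt{26\mu}\,\|E\|.$$

Now expand

$$T(A\gamma,\tilde\gamma)=G(K^{-1}D\gamma,\tilde\gamma)+G(B\gamma,\tilde\gamma)+E_1(A\gamma,\tilde\gamma),$$

and view each term as a bilinear map $U\times U\to\mathbb C^N$ with its Frobenius norm. We have $G(\varphi,\tilde\gamma)_j=\varphi_j\tilde\gamma(c_j)$ and $\|c_j\|\le3/2$, so the second term has norm at most $\frac32\|B\|$. The third has norm at most $5\sqrt\mu\|E\|$. These bounds sum to less than $21\sqrt\mu\|E\|$.

By (4), the left side is symmetric in $\gamma$ and $\tilde\gamma$. So the map

$$(\gamma,\tilde\gamma)\mapsto G(K^{-1}D\gamma,\tilde\gamma)-G(K^{-1}D\tilde\gamma,\gamma)$$

has norm at most $42\sqrt\mu\|E\|$. Its $j$-th coordinate is

$$\big(\gamma(d_j)\tilde\gamma(z_j)-\tilde\gamma(d_j)\gamma(z_j)\big)/K_{jj}.$$

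Its squared norm is therefore $\sum_j2\,\omega_U(d_j,z_j)/K_{jj}^2\ge\frac89\sum_j\omega_U(d_j,z_j)$. The lemma follows because $\frac98\cdot42^2<2000$. ∎

### A.4. Proof of Theorem 4

Consider a graph with $n$ vertices, $N\ge1$ edges and maximum degree $\Delta$. Orient the edges arbitrarily. For the $j$-th edge $(u,v)$, put $d_j=e_u$ and $z_j=e_v/2$. Let $G$ be the step (5), with $p=n$ and $\mu=\Delta$.

**Proposition 1.** *This $G$ has rank and border rank $N+\tau$, attained by a rational decomposition. Every complex tensor $T$ of rank at most $r$ satisfies*

$$\|T-G\|^2\ge\frac{N+\tau-r}{8016\,\Delta}.$$

*Proof.* Let $W$ be spanned by the basis vectors of a smallest vertex cover. For the edge $(u,v)$, set $\lambda_j=0$ if $u$ is in the cover and $\lambda_j=1$ otherwise. Then $d_j-\lambda_jc_j$ equals $e_u$ or $-e_v/2$ respectively, and lies in $W$. So (1) gives $N+\tau$ rational terms.

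Conversely, take $U$ from Lemma 2 and draw $S$ as in (F5). The expected number of edges inside $S$ is

$$4\sum_j\omega_U(d_j,z_j)\le8000\,\Delta\|E\|^2.$$

Taking expectations in (2) gives

$$n-\tau\ge N+n-r-16\|E\|^2-8000\,\Delta\|E\|^2.$$

This implies the inequality, and hence that the border rank is at least $N+\tau$. ∎

*Proof of Theorem 4.* Take an instance of (F3). A 4-regular graph has $N=2n$ and $\tau\ge n/2$, so we may assume $k\ge n/2$. Set $r=N+k$, so that $r\le5k$.

If $\tau\le k$, we have a Yes instance. If $\tau\ge1.019k$, then

$$N+\tau-1.003r\ge0.019k-0.003r\ge0.0008r.$$

Also $\|G\|^2=\frac94N\le\frac94r$. By Proposition 1, every tensor of rank at most $1.003r$ has squared distance at least $0.0008r/32064>10^{-8}\|G\|^2$ from $G$. ∎

### A.5. Proof of Theorem 3

#### A.5.1. The Construction

Fix an integer $s\ge1$ and a graph with $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Put

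$$L=5s,\qquad N=nL,\qquad Q=324\,(25\Delta Ls^2)^5.$$

The *blow-up* of the graph has $L$ copies of every vertex. Two copies are adjacent if their originals are.

Let $X$ be a random symmetric $N\times N$ matrix. For each edge $\{i,j\}$ of the blow-up, the entry $X_{ij}=X_{ji}$ is drawn independently and uniformly from

$$\Big\{\frac{l}{2\Delta LQ}:\ l=1,\dots,Q\Big\}.$$

All other entries are zero. Then $\|Xe_j\|_1\le1/2$ and $\|X\|_{\rm op}\le1/2$. Let $G$ be the step (5) with $d_j=e_j$ and $z_j=Xe_j$. Here $p=N$, $\mu=1$, and $D$ is the identity.

**Proposition 2.** *This $G$ is always a sum of $L(n+\tau)$ rational triple products. With probability at least $1-2^{-N}$, every complex tensor $T$ of rank at most $L(n+\tau-4n/s)$ satisfies*

$$\|T-G\|^2>\frac{N}{2000\,Q^4}.$$

The proof uses two lemmas, which we prove in Section A.5.4.

**Lemma 3.** *Let $U\subseteq\mathbb C^N$ be a subspace. There is a set $J$ of at least $\dim U-N/s$ coordinates with the following property. For each $i\in J$, some $w^i\in U$ of norm at most $\sqrt s$ agrees with $e_i$ on $J$.*

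**Lemma 4.** *Every set $J$ of at least $L\alpha+N/s$ vertices of the blow-up contains at least $5N$ edges.*

#### A.5.2. Proof of Proposition 2

For the first claim, let $W$ be spanned by the $e_j$ belonging to copies of a smallest vertex cover. Set $\lambda_j=0$ for these $j$, and $\lambda_j=1$ otherwise. In the second case, $d_j-\lambda_jc_j=-Xe_j$ lies in $W$ because all neighbours of $j$ are in the cover. So (1) gives $N+L\tau$ terms.

For the second claim, we show that a nearby low-rank tensor forces $X$ to fit one of finitely many patterns. We then show that each pattern is unlikely.

**Patterns.** Put $\eta=1/Q$. Fix an $\eta$-net of the unit sphere of $\mathbb C^2$ with at most $(3Q)^4$ points. A *pattern* consists of net points $(x_j,y_j)$ for $j=1,\dots,N$, together with a set $J$ of at least $L\alpha+N/s$ coordinates. There are at most $2^N(3Q)^{4N}$ patterns.

Write $M=\mathrm{diag}(x)X+\mathrm{diag}(y)$. We say that $X$ *fits* the pattern if, for every $i\in J$, there is a vector $w^i$ such that

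$$w^i\text{ agrees with }e_i\text{ on }J,\qquad\|w^i\|\le\sqrt s,\qquad\|Mw^i\|\le2\eta s.\tag{7}$$

**A nearby tensor gives a pattern.** Suppose some $T$ violates the second claim, so that $\|E\|^2\le\eta^4N/2000$. Then $16\|E\|^2\le N/s$, and Lemma 2 gives a subspace $U$ with

$$\dim U\ge L\alpha+3N/s,\qquad\sum_j\omega_U(e_j,Xe_j)\le\eta^4N.$$

Let the columns of $P$ be an orthonormal basis of $U$. Let $\sigma_j$ be the minimum of $\|P^T(xXe_j+ye_j)\|$ over unit vectors $(x,y)\in\mathbb C^2$. Then $\sigma_j^2$ is the smaller eigenvalue of a Gram matrix with determinant $\omega_U(e_j,Xe_j)$. Hence $\sum_j\sigma_j^4\le\eta^4N$, and Cauchy–Schwarz gives $\sum_j\sigma_j^2\le\eta^2N$.

Round each minimizer to a net point $(x_j,y_j)$. This increases the norm by at most $\eta$, because $e_j$ and $Xe_j$ are orthogonal and have norm at most 1. As $X$ is symmetric, the vectors $P^T(x_jXe_j+y_je_j)$ are the rows of $MP$. Thus

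$$\|MP\|\le2\eta\sqrt N.$$

At most $N/s$ singular values of $MP$ exceed $2\eta\sqrt s$. So $U$ has a subspace of dimension at least $L\alpha+2N/s$ on which $\|Mw\|\le2\eta\sqrt s\,\|w\|$. Applying Lemma 3 to this subspace gives a set $J$ of the required size and vectors satisfying (7). Hence $X$ fits some pattern.

**Each pattern is unlikely.** Fix a pattern, and condition on all entries of $X$ outside $J\times J$. Suppose that two outcomes $X$ and $\tilde X$ with these entries both fit the pattern, with vectors $w^i$ and $\tilde w^i$. The matrix $X-\tilde X$ is supported on $J\times J$. So for $i,j\in J$,

$$X_{ij}-\tilde X_{ij}=(w^i)^T(X-\tilde X)\tilde w^j=(Xw^i)^T\tilde w^j-(w^i)^T(\tilde X\tilde w^j).$$

The right side is a sum of $2\times2$ determinants, one for each coordinate $l$. The $l$-th determinant is unchanged by multiplication with

$$\begin{pmatrix}x_l&y_l\\-\bar y_l&\bar x_l\end{pmatrix},$$

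which has determinant 1. Put $M'=-\mathrm{diag}(\bar y)X+\mathrm{diag}(\bar x)$, and define $\tilde M,\tilde M'$ in the same way from $\tilde X$. We obtain

$$X_{ij}-\tilde X_{ij}=(Mw^i)^T(\tilde M'\tilde w^j)-(M'w^i)^T(\tilde M\tilde w^j).$$

Both $M'$ and $\tilde M'$ have operator norm at most $3/2$. By (7),

$$|X_{ij}-\tilde X_{ij}|\le2\cdot2\eta s\cdot\tfrac32\sqrt s\le6\eta s^2.$$

If any outcome fits, fix one as $\tilde X$. Every outcome that fits then has each entry inside $J\times J$ in a fixed interval of length $12\eta s^2$. Such an interval contains at most $24\Delta Ls^2+1\le25\Delta Ls^2$ of the $Q$ possible values. By Lemma 4, at least $5N$ independent entries are constrained in this way. So $X$ fits the pattern with probability at most $(25\Delta Ls^2/Q)^{5N}$.

A union bound over all patterns bounds the failure probability by

$$2^N(3Q)^{4N}\Big(\frac{25\Delta Ls^2}{Q}\Big)^{5N}=\Big(\frac{162\,(25\Delta Ls^2)^5}{Q}\Big)^N=2^{-N}.\qquad∎$$

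#### A.5.3. From Vertex Cover to the Gap Problem

Take an instance of $\mathrm{VC}(\beta)$ with $\beta>1$ and $k\ge\theta n$. Construct $G$ as above, and set

$$r=L(n+k),\qquad\delta=\frac1{6000\,Q^4}.$$

For fixed $s$, this takes polynomial time and $\delta=\Omega(\Delta^{-20})$. Thus $\delta$ is inverse polynomial in general, and constant for graphs of bounded degree.

If $\tau\le k$, Proposition 2 gives a Yes instance. If $\tau\ge\beta k$, then

$$\frac{L(n+\tau-4n/s)}{r}\ge\frac{n+\beta k}{n+k}-\frac4s\ge\frac{1+\beta\theta}{1+\theta}-\frac4s.$$

Moreover $\|G\|^2<3N$, so $\delta\|G\|^2<N/(2000Q^4)$. Hence, for any $\rho<(1+\beta\theta)/(1+\theta)$ and a sufficiently large constant $s$, we obtain a No instance with probability at least $1-2^{-N}$.

For case 1, (F1) allows $\theta$ and $\beta\theta$ arbitrarily close to $1/\sqrt2$ and $1$. This gives every

$$\rho<\frac2{1+1/\sqrt2}=4-2\sqrt2.$$

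For cases 2 and 3, first apply (F4) and replace $k$ by $k'=k-k_0$. This does not increase the degree. It preserves the gap, since $\beta k-k_0\ge\beta k'$. If $\Gamma'$ is empty or $k'<n'/2$, the answer is immediate. We may therefore take $\theta=1/2$, which gives every $\rho<(2+\beta)/3$. Letting $\beta$ tend to 2 proves case 2 and, by (F2), case 3. ∎

#### A.5.4. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let the columns of $P$ be an orthonormal basis of $U$, and let $v_1,\dots,v_N$ be the rows of $P$, written as column vectors. Choose $J$ to maximize $s^{|J|}$ times the Gram determinant of $(v_i)_{i\in J}$. The empty set has value 1, so the chosen vectors are independent.

Adding an index cannot increase the value. Hence every $v_i$ has squared distance at most $1/s$ from the span of the chosen vectors. Since $\sum_iv_iv_i^*$ is the identity, these squared distances sum to $\dim U-|J|$. Thus $|J|\ge\dim U-N/s$.

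Removing an index cannot increase the value either. So for $i\in J$, the component $v_i^\perp$ of $v_i$ orthogonal to the other chosen vectors has $\|v_i^\perp\|^2\ge1/s$. The vector

$$w^i=P\,\overline{v_i^\perp}\big/\|v_i^\perp\|^2$$

lies in $U$, agrees with $e_i$ on $J$, and has norm at most $\sqrt s$. ∎

*Proof of Lemma 4.* Let $\pi_v$ be the fraction of the copies of $v$ that lie in $J$. Include each original vertex $v$ in a random set independently with probability $\pi_v$. Taking expectations in (2) gives

$$\sum_{\text{edges }uv}\pi_u\pi_v\ge\frac{|J|}L-\alpha\ge\frac N{Ls}.$$

The number of edges inside $J$ is $L^2$ times the left side. It is therefore at least $LN/s=5N$. ∎
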